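# How Much Security Does Depth Buy? Random Network Keys and Integer Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DAUnTLeSS framework protects training data by mixing it and passing it through a secret random neural network. Its PAC security analysis covers one layer and gives a budget of $\Theta(d)$ samples in dimension $d$. We ask how large the budget can be made by adding layers, and answer this up to polynomial factors for tanh networks with $N(0,s^2/d)$ weights, $0<s\le1$.

Although the key becomes arbitrarily long, the budget saturates. Its limit is a count of monomials determined by the Lyapunov exponents of the weights. For $s<1$ it is $d^{(1+o(1))\log d/(2\log(1/s))}$. At the standard initialization $s=1$ the count becomes one of integer partitions, and the budget is
$$\exp\Big((1+o(1))\,\pi\sqrt{\tfrac23\,d\log d}\Big).$$
For data of small variance we also determine the leakage below this threshold. At $s=1$ and infinite depth, $m$ known plaintexts expose $(\frac{3}{2\pi^2}+o(1))\log^2m$ coordinates of a fresh sample when $\log d\ll\log m\ll\sqrt d$.

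## 1 Introduction

One way to outsource learning privately is to apply a single secret transformation to every sample and let a server train on the results. In the DAUnTLeSS protocol of Xiao and Devadas [XD21], the transformation is a random network of $L$ layers. Its security is measured by a sample budget: the number of transformed, partly known samples an adversary needs in order to invert it approximately.

The protocol allows any depth, but the budget is analyzed only for $L=1$. Depth looks like a cheap source of security, since each layer adds $d^2$ secret numbers and leaves the ciphertext size unchanged. Can the user reach any desired budget by adding layers? If not, what is the most that depth can buy?

### 1.1 Challenges

**An Unbounded Key.** An analytic family with $r$ parameters is identified by $2r+1$ generic exact experiments [Son02]. This gives $O(Ld^2)$ samples, which says nothing as $L\to\infty$. A bound independent of depth needs an attack that does not learn the key.

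**Collapse Without Information Loss.** The network contracts its inputs exponentially, but it remains injective and the adversary sees exact outputs. A security proof must find its noise inside the key.

**Dependence on the Width.** Normal form theory describes the first layers of a contraction through unspecified, almost surely finite constants. These could dominate the answer unless they are controlled in terms of $d$.

### 1.2 Paper Organization and Contributions

Section 2 defines monomial counts $N_1\le\dots\le N_d$ and evaluates them. Section 3 gives the model and an attack whose sample complexity does not depend on depth. Section 4 contains three results.

- The last layers mask the output at a scale fixed by the number of known samples (Theorem 1).
- The budget at infinite depth lies between $N_d$ and $d^{O(1)}N_d$ (Theorem 2).
- For data of small variance, the $j$-th coordinate leaks at $N_j$ samples, again up to polynomial factors (Theorem 3).

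To our knowledge, neither a depth-independent upper bound nor a superpolynomial lower bound was known for inverting these keys. Section 5 reviews related works and Section 6 states the limitations.

## 2 Warm-up: Counting Monomials

Fix $0<s\le1$. Throughout, $d$ is sufficiently large in terms of $s$, and $c,C$ denote positive constants independent of $d$ and $L$. We write $|\cdot|$ for the Euclidean norm and $\chi_r$ for the norm of a standard Gaussian vector in $\mathbb R^r$. The *key* consists of independent $d\times d$ matrices $W_1,W_2,\dots$ with i.i.d. $N(0,s^2/d)$ entries, and
$$T_0(x)=x,\qquad T_\ell(x)=\tanh(W_\ell T_{\ell-1}(x)).$$
The Lyapunov exponents of the products $W_\ell\cdots W_1$ are $-\mu_1>\dots>-\mu_d$, where [New86]
$$\mu_j=-\mathbb E\log\frac{s\chi_{d-j+1}}{\sqrt d}=\frac12\log\frac d{2s^2}-\frac12\psi\Big(\frac{d-j+1}2\Big).$$
Here $\psi$ is the digamma function. The inequalities $\log(x-\frac12)<\psi(x)<\log x-\frac1{2x}$ give
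$$\frac j{2d}\le\mu_j-\log\frac1s\le\frac j{2(d-j)}.\tag1$$
Also $\mu_d=\frac12\log d+O(1)$. Note that the network contracts even at $s=1$.

The following toy map is for intuition only:
$$y_1=e^{-\mu_1L}x_1,\qquad y_2=e^{-\mu_2L}x_2+c_1y_1+c_3y_1^3+c_5y_1^5+\cdots,$$
with secret coefficients of order one. Terms with $r\mu_1>\mu_2$ are negligible, however many there are. Terms with $r\mu_1<\mu_2$ cover $x_2$, and removing each costs one known plaintext. This suggests counting the monomials that decay more slowly than a given coordinate.

**Definition 1.** The *weight* of $y^\alpha$ is $\sum_j\alpha_j\mu_j$. Let $N(t)$ be the number of monomials of odd degree and weight less than $t$, and let $N_j=N(\mu_j)$.

**Lemma 1.** *If $s<1$, then $\log N_d\sim\log^2d/(2\log(1/s))$. If $s=1$ and $j\to\infty$, then $\log N_j\sim2\pi\sqrt{d\mu_j/3}$. In particular, at $s=1$,*
$$\log N_d\sim\pi\sqrt{\tfrac23d\log d},\qquad \log N_j\sim\pi\sqrt{\tfrac23j}\quad(1\ll j\ll d).$$

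*Proof.* Fix a small $\eta>0$. Suppose $s<1$ and put $a=\log(1/s)$. Every counted monomial has degree at most $\mu_d/a$, so $N_d\le(d+1)^{\mu_d/a}$. Let $D$ be the largest odd integer below $\mu_d/(a+\eta)$. By (1), every product of $D$ of the first $\lfloor\eta d\rfloor$ variables is counted. There are $d^{(1-o(1))D}$ of them.

Suppose $s=1$. View $y^\alpha$ as the partition with $\alpha_i$ parts equal to $i$. By (1), $N_j\le\sum_{n\le2d\mu_j}p(n)$, where $\log p(n)\sim\pi\sqrt{2n/3}$ [HR18]. Conversely, take $n=\lfloor2(1-\eta)d\mu_j\rfloor-2$. Almost all partitions of $n$ have largest part $O(\sqrt n\log n)=o(d)$ [EL41]. Add a part $1$ if the number of parts is even. By (1), this gives distinct odd monomials of weight below $\mu_j$. In both cases, let $\eta\to0$. ∎

## 3 Deep Random Transformation and Adversarial Inference

### 3.1 The Sample Budget

We use the Gaussian model of [XD21, Section 4.3]. The mixed samples are $x_i=a_i+b_i$. Their public parts $a_i\sim N(0,\beta\tau I)$ and private parts $b_i\sim N(0,(1-\beta)\tau I)$ are independent, and $0<\beta,\tau\le1$. The case $\beta=1$ is a known-plaintext attack. The challenge $x\sim N(0,\tau I)$ is a fresh sample.

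**Definition 2.** The budget $m_L(\epsilon,\delta)$ is the least $m$ for which some estimator $\hat x$, based on $(a_i,T_L(x_i))_{i\le m}$ and $T_L(x)$, satisfies
$$\Pr(|\hat x-x|<\epsilon\sqrt\tau)\ge1-\delta.$$
The probability includes the key.

The adversary can append random layers herself, so $m_L$ is nondecreasing in $L$. We study $m_\infty=\sup_Lm_L$.

### 3.2 Overview of Strategy

Both bounds rest on one fact: a polynomial in an early layer can be reproduced from the output, at any depth, using only monomials of small weight. We first quantify how a typical key behaves.

Write $W_{i,\ell}=W_\ell\cdots W_{i+1}$. Set $O_0=I$, and let $W_\ell O_{\ell-1}=O_\ell R_\ell$ be the QR decomposition, with $R_\ell$ upper triangular with positive diagonal. For $\Lambda\ge d$, call the key *$\Lambda$-regular* if, for all $0\le i<\ell$ and all $j$,
$$\Big|\sum_{a\le\ell}\log(R_a)_{jj}+\mu_j\ell\Big|\le\Lambda\ell^{2/3},\qquad\|W_\ell\|\le\Lambda\ell,\tag2$$
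$$\|W_{i,\ell}\|\le e^{-\mu_1(\ell-i)+\Lambda\ell^{2/3}},\qquad\|W_{i,\ell}^{-1}\|\le e^{\mu_d(\ell-i)+\Lambda\ell^{2/3}}.\tag3$$
Call $x$ *$\Lambda$-good* if $|T_\ell x|\le\Lambda e^{-\mu_1\ell+\Lambda\ell^{2/3}}$ for all $\ell\ge0$.

**Lemma 2.** *With probability at least $1-e^{-c\Lambda}$, the key is $\Lambda$-regular and the challenge is $\Lambda$-good.*

*Proof.* The entries $(R_\ell)_{jj}$ are independent over $\ell$, with law $s\chi_{d-j+1}/\sqrt d$. For a fixed unit vector $v$, the norms $|Wv|$ and $|W^{-1}v|$ have laws $s\chi_d/\sqrt d$ and $\sqrt d/(s\chi_1)$. Also $|\tanh z|\le|z|$.

Bound each norm in (3) by $\sqrt d$ times the largest column norm. Then the first part of (2), both parts of (3), and goodness reduce to $O(d\ell)$ sums at index $\ell$, each of at most $\ell$ independent centered variables $\log\chi_r$. These variables are subexponential uniformly in $r$. By Bernstein's inequality, each sum exceeds $\Lambda\ell^{2/3}/2$ in absolute value with probability at most $2e^{-c\Lambda\ell^{1/3}}$. Take a union bound, including the Gaussian tails of $\|W_\ell\|$ and $|x|$. ∎

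In particular, almost every key is $\Lambda$-regular for some $\Lambda$; we call such keys *regular*. Put $n_\ell(y)=\tanh(W_\ell y)-W_\ell y$ and $B_i=\{y\in\mathbb C^d:|y|<e^{-i/(5d)}\}$.

**Lemma 3.** *For a regular key there is $i_0\ge 1$ with the following property. If $i\ge i_0$ and $y_i\in B_i$, the iterates $y_\ell=\tanh(W_\ell y_{\ell-1})$, $\ell>i$, are holomorphic in $y_i$ and satisfy $|y_\ell|\le e^{-\ell/(6d)}$.*

*Proof.* We have $y_\ell=W_{i,\ell}y_i+\sum_{i<a\le\ell}W_{a,\ell}n_a(y_{a-1})$, and $|n_a(y)|\le|W_ay|^3$ when $|W_ay|\le1$. By induction, (3) and $\mu_1\ge1/(2d)$,
$$|y_\ell|\le e^{\Lambda\ell^{2/3}}\big(e^{-\ell/(5d)}+\ell(\Lambda\ell)^3e^{-(\ell-1)/(2d)}\big).$$
This is at most $e^{-\ell/(6d)}$ for $\ell\ge i_0$. ∎

Let $G_\ell=O_\ell^{\top}T_\ell$. Let $\mathcal P$ be the space of odd polynomials of degree at most $k=d^2$, normed by the sum of absolute coefficients. It contains every odd monomial of weight at most $2\mu_d+1$.

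**Lemma 4 (Transport).** *Let the key be $\Lambda$-regular. Let $0<\gamma\le1$, $0<t\le2\mu_d$ and $0\le\ell_0<L$, and let $p\in\mathcal P$ be a monomial. Put $P=(\Lambda/\gamma)^C$. There is $q_L\in\mathcal P$, containing only monomials of weight at most $t+\gamma$, such that:*

*(a) $|q_L(G_Lx)-p(G_{\ell_0}x)|\le e^{P-t\ell_0}$ for every $\Lambda$-good $x$.*

*(b) If $\ell_0=0$, then $\|q_L\|\le e^{P+(t+\gamma)L}$. The Taylor coefficients of $q_L\circ G_L$ and of $p$ agree on all monomials of weight at most $t$.*

*(c) If $\ell_0=0$ and $i$ is large, then $q_L\circ G_L=\psi_L\circ T_i$ for $L>i$, where $\psi_L$ is holomorphic on $B_i$ and bounded there uniformly in $L$.*

The proof is in Appendix A. The number of monomials is superpolynomial in $d$, so it is important that $P$ is only polynomial.

### 3.3 Algorithm Description

**Algorithm 1: Regression on slowly decaying monomials**

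*Input:* an index $j$; pairs $(a_i,y_i)_{i\le m}$; a challenge ciphertext $y$; a coordinatewise rounding map $[\cdot]$; a finite family $\mathcal D$ of decoders into the ball of radius $d^2$.

1. Let $\mathcal H$ consist of the maps $y\mapsto D([Q(Oy)])$. Here $D\in\mathcal D$, $O$ is any $d\times d$ matrix, and each of the $d$ components of $Q$ is a combination of odd monomials of weight below $\mu_j+\mu_1$.
2. Choose $H\in\mathcal H$ minimizing $\sum_i\big(|H(y_i)|^2-2\langle a_i,H(y_i)\rangle/(\beta\sqrt\tau)\big)$.

*Output:* $\hat x=\sqrt\tau H(y)$.

**Lemma 5.** *Fix $A$. Suppose $\beta\ge d^{-A}$, and that $|\mathcal D|$ and the number of rounding levels are at most $e^{d^A}$. If $m\ge d^{C(A)}(N_j+1)$, then for every key and depth,*
$$\mathbb E|\hat x-x|^2/\tau\le\inf_{H\in\mathcal H}\mathbb E\big|H(T_Lx)-x/\sqrt\tau\big|^2+d^{-A}.$$

*Proof.* Deleting two factors from a monomial lowers its weight by at least $2\mu_1$. So Step 1 uses at most $d+d^2N_j$ monomials, and $(Q,O)$ has at most $3d^3(N_j+1)$ parameters. Each comparison made in rounding is the sign of a polynomial of degree at most $k+1$ in these parameters.

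A family of $M$ polynomials of degree at most $k+1$ in $r$ variables has at most $(CkM)^r$ sign vectors [PR93]. Hence the number $\Pi$ of restrictions of $\mathcal H$ to $m$ points satisfies $\log(2\Pi)\le d^C(N_j+1)\log(2m)$.

Since $\mathbb E[a_i\mid x_i]=\beta x_i$, the loss in Step 2 has mean $\mathbb E|H(T_Lx)-x/\sqrt\tau|^2-d$. Its absolute value is at most $d^4+2d^2|a_i|/(\beta\sqrt\tau)$. Symmetrization and the maximal inequality for finite classes bound the expected excess risk by $d^C\sqrt{\log(2\Pi)/m}$. Finally, $\log(N_j+1)\le d$ by Lemma 1. ∎

## 4 Privacy Analysis

### 4.1 Ambiguity

We first show that secret final layers act as noise. Put $h_i=T_L(x_i)$ and $h=T_L(x)$.

**Theorem 1.** *Let $t\le\mu_d$ and $m<N(t)$. There is $M=M(d,m)$ such that, for an independent random network $\Phi$ with $M$ layers,*
$$\sup_{|h'-h|\le e^{-tL}}d_{TV}\Big((\Phi h_1,\dots,\Phi h_m,\Phi h),\ (\Phi h_1,\dots,\Phi h_m,\Phi h')\Big)\longrightarrow0$$
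*in probability as $L\to\infty$. The distance is taken over the randomness of $\Phi$ alone.*

The proof is in Appendix B. Inputs whose images lie within $e^{-tL}$ of $h$ thus form an asymptotic ambiguity set in the sense of [XD21]. This holds even if the first $L$ layers and all $m$ plaintexts are published.

### 4.2 PAC Security

**Theorem 2.** *Fix $A\ge1$ and let $\tau=1$. Suppose $\beta\ge d^{-A}$, $d^{-A}\le\epsilon\le\frac14$ and $d^{-A}\le\delta\le\frac12$. For all sufficiently large $d$,*
$$N_d\ \le\ m_\infty(\epsilon,\delta)\ \le\ d^{C(A)}N_d.$$
*Consequently,*
$$\log m_\infty(\epsilon,\delta)\sim\begin{cases}\dfrac{\log^2d}{2\log(1/s)},&s<1,\\[3mm]\pi\sqrt{\frac23d\log d},&s=1.\end{cases}$$

Appendix C proves the upper bound and Appendix D the lower bound. The asymptotics then follow from Lemma 1. Both bounds hold with or without mixing. So at infinite depth, mixing with public share at least $d^{-A}$ changes the budget by at most a polynomial factor.

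### 4.3 Partial Recovery

Theorem 2 concerns recovery of the whole sample. To measure partial leakage, let
$$\mathrm{err}(m,\tau)=\lim_{L\to\infty}\ \inf_{\hat x}\ \mathbb E|\hat x-x|^2/\tau.$$
The limit exists by monotonicity. Guessing $0$ gives error $d$, and knowing $j$ coordinates of $x$ gives $d-j$.

**Theorem 3.** *Let $1\le j<d$ and $\beta\ge d^{-A}$.*

*(i) If $m<N_{j+1}$, then $\liminf_{\tau\to0}\mathrm{err}(m,\tau)\ge d-j$.*

*(ii) If $m\ge d^{C(A)}(N_j+1)$, then $\limsup_{\tau\to0}\mathrm{err}(m,\tau)\le d-j+1/d$.*

The proof is in Appendix E. Take $s=1$ and let $\tau\to0$. By Lemma 1, the number $d-\mathrm{err}$ of exposed coordinates is at most $(\frac3{2\pi^2}+o(1))\log^2m$ for $1\ll\log m\ll\sqrt d$. This is attained when also $\log m\gg\log d$. Polynomially many known plaintexts therefore expose only $O(\log^2d)$ coordinates. In contrast, $d$ known plaintexts break a linear key of any depth completely.

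## 5 Related Works

**Private Encodings.** The protocol and the adversary model come from [XD21]. Xiao, Suh and Devadas [XSD24] give general impossibility results for learnable encodings, together with positive results for matrix masking and mixing. Carlini et al. prove barriers for instance encoding [CDG+21] and attack the random-network encoding NeuraCrypt [CGJ+21]. Their extraction step fits all the network's parameters. Theorem 2 shows that the parameter count eventually ceases to govern security.

**Deep Random Networks.** Signal propagation and deep limits are studied in [PLR+16, AK22]. Closest in subject, Matzberger and Prochno [MP26] determine how depth amplifies observation noise when one inverts a random ReLU network with *known* weights. Here the weights are secret, the observations are exact, and the resource is the number of samples.

**Normal Forms.** The weight comparison in Definition 1 is the sub-resonance condition of non-stationary normal form theory [GK98, LL05, KS17], which is the closest mathematical antecedent. Lemma 4 adapts that theory's method of solving for Taylor coefficients recursively. It adds a terminal condition at layer $L$ and explicit dependence on $d$. Appendices D and E use the stable manifold method [Rue79]. The generation of vector fields in Appendix B resembles the controllability arguments of [CLT20].

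## 6 Conclusion

For tanh keys with $s\le1$, depth raises the sample budget far beyond $\Theta(d)$, but only to a finite ceiling, which we have determined up to polynomial factors.

The results are information-theoretic and assume exact real arithmetic. We do not claim that Algorithm 1 is efficient, and we do not quantify the depth at which the lower bounds take effect. In Theorem 3, the limit $L\to\infty$ precedes $\tau\to0$. We make no claim about the utility of very deep keys for training.

## A Proof of Lemma 4

Let $f_\ell(y)=O_\ell^\top\tanh(W_\ell O_{\ell-1}y)$. Then $G_\ell=f_\ell\circ G_{\ell-1}$ and $Df_\ell(0)=R_\ell$. For $q\in\mathcal P$, let $U_\ell q$ be the Taylor polynomial of degree $k$ of $q\circ f_\ell$.

We have $|f_\ell|\le1$ on the complex ball of radius $1/(2\Lambda\ell)$, and $|f_\ell|\le\sqrt d$ on $\mathbb R^d$. Cauchy's estimates therefore give
$$\|U_\ell\|\le e^{\Lambda^C}\ell^k,\qquad|q(f_\ell y)-U_\ell q(y)|\le e^{\Lambda^C}\|q\|(\ell|y|)^{k+1}.\tag4$$
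The second bound holds for complex $|y|\le1/(4\Lambda\ell)$. It also holds for all larger real $y$, where the two terms can be bounded separately.

**Construction.** We construct $q_0,\dots,q_L\in\mathcal P$ with
$$U_\ell q_\ell=q_{\ell-1}+\mathbf 1_{\ell=\ell_0+1}\,p,\qquad\|q_\ell\|\le e^{P-t\ell_0+(t+\gamma)\ell}.\tag5$$
Moreover, $q_0$ will have no monomial of weight at most $t$, and $q_L$ none of weight above $t+\gamma$. By linearity, we may multiply $p$ by $e^{t\ell_0}$ and drop $-t\ell_0$ from the bound.

Group the monomials into levels by the lexicographic order of $(\sum_j\alpha_j,\sum_jj\alpha_j)$. There are $R\le d^5$ levels, numbered from $0$. As $R_\ell$ is upper triangular, $U_\ell y^\alpha$ equals $\lambda_\ell y^\alpha$ plus terms of higher level, where $\lambda_\ell=\prod_j(R_\ell)_{jj}^{\alpha_j}$. So the coefficient $c_\ell$ of $y^\alpha$ in $q_\ell$ must satisfy
$$c_{\ell-1}=\lambda_\ell c_\ell+w_\ell,$$
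where $w_\ell$ depends only on $p$ and on lower levels.

Put $\gamma'=\gamma/R$ and $t_r=t+r\gamma'$. Suppose the coefficients below level $r$ are at most $e^{P_r+t_r\ell}$ in absolute value, with $P_0=0$. Let $y^\alpha$ have level $r$ and weight $\kappa$, and put $A_\ell=\lambda_1\cdots\lambda_\ell$. By (2) and (4),
$$|w_\ell|\le e^{P_r+t_r\ell}\mathcal E_\ell,\qquad\mathcal E_\ell^{-1}\le e^{\kappa\ell}A_\ell\le\mathcal E_\ell,\qquad\mathcal E_\ell=e^{P'+\gamma'\ell/8},$$
where $P'=(\Lambda/\gamma)^C$ does not depend on $r$. Choose the solution
$$c_\ell=\begin{cases}-A_\ell^{-1}\sum_{1\le i\le\ell}A_{i-1}w_i,&\kappa\le t_r+\gamma'/2,\\ \phantom{-}A_\ell^{-1}\sum_{\ell<i\le L}A_{i-1}w_i,&\kappa>t_r+\gamma'/2.\end{cases}$$
The first has $c_0=0$ and the second has $c_L=0$, which gives the support conditions. The $i$-th term is at most
$$e^{P_r+\kappa}\,\mathcal E_{\max(i,\ell)}^3\,e^{\kappa(\ell-i)+t_ri}.$$
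In both cases, summing gives $|c_\ell|\le(8/\gamma')e^{P_r+\kappa+3P'+t_{r+1}\ell}$. Each level thus adds at most $(\Lambda/\gamma)^C$ to $P_r$. There are at most $d^5$ levels and $(k+1)^d$ monomials, so (5) follows.

**Consequences.** Put $E_\ell=q_\ell\circ f_\ell-U_\ell q_\ell$. Telescoping gives
$$q_L(G_Lx)-p(G_{\ell_0}x)=q_0(x)+\sum_{\ell=1}^LE_\ell(G_{\ell-1}x).$$
Now $(k+1)\mu_1\ge d/2$, while $t+\gamma=O(\log d)$. So (4), (5) and goodness give (a), after enlarging $C$.

If $\ell_0=0$, the Taylor polynomial of $q_L\circ G_L$ is $U_1\cdots U_Lq_L=p+q_0$. This gives (b). For (c), telescope from layer $i$ and use Lemma 3. The sum is bounded uniformly in $L$ because $(k+1)/(6d)>t+\gamma$. ∎

## B Proof of Theorem 1

Put $n=m+1$, $x_n=x$ and $h_n=h$. We find a small polynomial perturbation that moves $h$ alone, and then show that $\Phi$ absorbs it.

**Step 1: a small interpolant.** Fix a typical key. Choose $0<\gamma\le1$ and $n$ odd monomials $y^\alpha$ of weight at most $t-2\gamma$. Apply Lemma 4 to each, with $\ell_0=0$ and with $t-2\gamma$ in place of $t$. We obtain $\phi_L^\alpha=q_L^\alpha\circ G_L=\psi_L^\alpha\circ T_i$ with $\|q_L^\alpha\|=O(e^{(t-\gamma)L})$.

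By Montel's theorem, every sequence of depths has a subsequence along which all the $\psi_L^\alpha$ converge on $B_i$. The limits $\psi^\alpha$ are linearly independent, by the Taylor coefficients prescribed in Lemma 4(b). Hence $\det[\psi^\alpha(y_r)]_{\alpha,r}$ is a nonzero analytic function on the connected set $(B_i\cap\mathbb R^d)^n$, and is nonzero almost everywhere.

The map $T_i$ is a diffeomorphism onto its image, so the points $T_ix_r$ have a joint density. By Lemma 2, they all lie in $B_i$ with probability tending to one as $i\to\infty$. Therefore
$$e^{-\gamma L}\big\|[\phi_L^\alpha(x_r)]_{\alpha,r}^{-1}\big\|\to0\quad\text{in probability.}$$
Solving this linear system gives $g_L\in\mathcal P$ with $g_L(h_r)=0$ for $r\le m$, $g_L(h)=1$, and $e^{-tL}\|g_L\|\to0$ in probability.

For $p=(h'-h)g_L\in\mathcal P^d$, the map $\mathrm{id}+p$ fixes $h_1,\dots,h_m$ and sends $h$ to $h'$. Also $h_r\to0$ for every $r$. It remains to prove the following deterministic statement, in which maps act on tuples entrywise:
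$$d_{TV}\big(\Phi(H),\ \Phi((\mathrm{id}+p)H)\big)\to0\quad\text{as }H=(h_1,\dots,h_n)\to0\text{ and }p\to0.\tag6$$

**Step 2: the Taylor coefficients of $\Phi$ have a density.** Let $\mathfrak g$ be the space of odd polynomial vector fields modulo terms of degree above $2n-1$. Let $J(w)\in\mathfrak g$ be the Taylor polynomial of the network $\Phi_w$ with weights $w$. We claim that, for some $M$, the map $J$ is a submersion almost everywhere.

Write $S^*X=(DS)^{-1}X\circ S$. Let $\mathfrak l$ denote the linear vector fields and $S_\ell$ the first $\ell$ layers of $\Phi$. Replacing the weight matrix $W$ of layer $\ell+1$ by $We^{\varepsilon X}$, with $X\in\mathfrak l$, changes $\Phi$ to first order by $\varepsilon D\Phi\cdot S_\ell^*X$. Multiplication by $D\Phi$ is invertible on $\mathfrak g$. Since $J$ is analytic, it suffices to find one network with invertible weights for which $\sum_{\ell<M}S_\ell^*\mathfrak l=\mathfrak g$.

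Let $V$ be the span of $S^*\mathfrak l$ over all networks $S$ with invertible weights, including the identity. Pullback by any layer maps $V$ into itself, and hence onto itself. So $V$ is invariant under $\tanh^*$ and under $(\tanh\circ W)^*=W^*\tanh^*$, and therefore under every $W^*$.

Taking $W$ scalar shows that $V$ contains the homogeneous parts of its elements. Now
$$\tanh^*(y_1e_1)=\tfrac12\sinh(2y_1)\,e_1,$$
so $y_1^re_1\in V$ for every odd $r\le 2n-1$. Linear changes of variables give $\langle a,y\rangle^rb\in V$ whenever $\langle a,b\rangle\ne0$. These fields span $\mathfrak g$, so $V=\mathfrak g$.

Every network $S$ thus satisfies $S^*V=\mathfrak g$. If the sum of pullbacks along $S$ is a proper subspace, some continuation of $S$ strictly enlarges it. The claim follows after finitely many continuations.

**Step 3: interpolation.** For nodes $z_0,\dots,z_{2n-1}$ and smooth $f$, the Kergin polynomial is
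$$\sum_{r=0}^{2n-1}\int_{\Sigma_r}D^rf\Big(\sum_{i\le r}\lambda_iz_i\Big)[y-z_0,\dots,y-z_{r-1}]\,d\lambda,$$
where $\Sigma_r$ is the standard simplex with total measure $1/r!$. It agrees with $f$ at the nodes [MM80]. Take the nodes $\pm h_1,\dots,\pm h_n$, and let $\mathcal K_Hf$ be the odd part of this polynomial. For odd $f$ it still interpolates.

The two tuples in (6) are thus the same function of $\mathcal K_H\Phi_w$ and of $\mathcal K_H(\Phi_w\circ(\mathrm{id}+p))$, respectively. By the integral formula, both of these maps of $w$ converge to $J$ locally in $C^1$.

Their laws therefore both converge in total variation to the law of $J(w)$. To see this, complete $J$ near a submersion point to a diffeomorphism by adding coordinate functions. The change of variables formula proves convergence for smooth densities supported in that neighborhood. Finite sums of such densities approximate the Gaussian density in $L^1$. This proves (6). ∎

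## C Proof of Theorem 2: Upper Bound

Put $\gamma=1/(10d)$, $\ell_0=d^{C_0}$ and $\eta=e^{-(\mu_d+2\gamma)\ell_0}$, where $C_0$ is a large integer. By monotonicity we may assume $L>\ell_0$. Let the key be $d$-regular and $x$ be $d$-good.

Apply Lemma 4(a) to each coordinate, with $t=\mu_d+3\gamma$, and multiply the result by $O_{\ell_0}$. Since $4\gamma<\mu_1$, this gives a map $Q$ allowed in Algorithm 1 with $j=d$. For $C_0$ large enough,
$$|Q(O_L^\top T_Lx)-T_{\ell_0}x|\le\eta.\tag7$$

**Lemma 6.** *If $|x'|\le d$ and $|T_{\ell_0}x'-T_{\ell_0}x|\le d\eta$, then $|x'-x|\le e^{-d}$.*

*Proof.* Let $\Delta_\ell=T_\ell x'-T_\ell x$. The mean value theorem for artanh gives $\Delta_{\ell-1}=W_\ell^{-1}(I+D_\ell)\Delta_\ell$ with $D_\ell$ diagonal. Moreover $\|D_\ell\|\le2(|T_\ell x|+|\Delta_\ell|)^2$ when the bracket is at most $1/2$. Thus
$$\Delta_i=W_{i,\ell_0}^{-1}\Delta_{\ell_0}+\sum_{i<\ell\le\ell_0}W_{i,\ell}^{-1}D_\ell\Delta_\ell.$$
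For $\ell\ge d^7$ we have $d\ell^{2/3}\le\gamma\ell$ and $|T_\ell x|\le de^{-4\gamma\ell}$. Put $u_\ell=e^{\mu_d\ell}|\Delta_\ell|$. By (3), for $i\ge d^7$,
$$u_i\le de^{-\gamma\ell_0}+\sum_{i<\ell\le\ell_0}e^{\gamma\ell}\|D_\ell\|u_\ell.$$
Downward induction gives $u_i\le2de^{-\gamma\ell_0}$. Indeed, this bound for $\ell>i$ implies $\|D_\ell\|\le8d^2e^{-8\gamma\ell}$, and then $\sum_{\ell>i}e^{\gamma\ell}\|D_\ell\|\le1/2$.

In the first $d^7$ layers, the preactivations are at most $d^2\ell$, so $\|I+D_\ell\|\le e^{2d^2\ell}$. Together these layers amplify the difference by at most $e^{3d^{16}}$. Taking $C_0\ge18$ finishes the proof. ∎

Let $[\cdot]$ round to $\eta\mathbb Z\cap[-2,2]$. Take a net of the prefixes $\theta=(W_1,\dots,W_{\ell_0})$ satisfying $\|W_\ell\|\le d\ell$. Make it fine enough that every such $T_{\ell_0}$ is within $\eta$, on $|x'|\le d$, of the map $T^\theta_{\ell_0}$ of some net point. A net of size $e^{d^C}$ suffices. The decoder $D_\theta(h)$ returns a minimizer of $|T_{\ell_0}^\theta x'-h|$ over $|x'|\le d$.

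By (7), the appropriate decoder returns a point $x'$ with $|T_{\ell_0}x'-T_{\ell_0}x|\le(6+2\sqrt d)\eta$. Lemma 6 gives $|x'-x|\le e^{-d}$ for every good $x$.

By Lemma 2, the infimum in Lemma 5 therefore averages to at most $e^{-cd}$ over the key. So $d^CN_d$ samples give mean squared error at most $d^{-3A}\le\epsilon^2\delta$. Markov's inequality completes the proof. ∎

## D Proof of Theorem 2: Lower Bound

Theorem 1 hides small displacements of the output. We show that they conceal about one Gaussian coordinate of the input.

Let $u$ be an independent uniform unit vector and put $v_0=DT_L(x)^{-1}u$. Hats denote normalized vectors, except in the estimator $\hat x$. Let $\varrho$ be the density of $T_Lx$ given the key, and set
$$y(r)=T_Lx+ru/|v_0|,\qquad x(r)=T_L^{-1}(y(r)).$$

**Lemma 7.** *There is $K=K(d)\to\infty$ with the following property. For any $t'<\mu_d$ and all sufficiently large $L$, with probability $1-o_d(1)$:*

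- *$|v_0|\ge e^{t'L}$;*
- *$x(r)$ is defined for $|r|\le K$;*
- *for some $|b|\le K/2$ and all $|r|\le K$,*
$$|x(r)-x-r\hat v_0|\le d^{-1/4},\qquad\Big|\log\frac{\varrho(y(r))}{\varrho(y(0))}+br+\frac{r^2}2\Big|\le d^{-1/4}.$$

*Proof.* We may assume $|x|\le2\sqrt d$. Put $h_\ell=T_\ell x$ and $z_\ell=W_\ell h_{\ell-1}=s|h_{\ell-1}|g_\ell/\sqrt d$. The $g_\ell$ are independent standard Gaussian vectors. Define
$$C_\ell=\mathrm{diag}(\cosh^2z_\ell),\qquad A_{i,\ell}=W_{i+1}^{-1}C_{i+1}\cdots W_\ell^{-1}C_\ell,\qquad v_i=A_{i,L}u.$$
Then $C_\ell\ge I$ and $\|C_\ell\|\le e^{4|g_\ell|_\infty}$.

**The backward chain.** Condition on $x$ and on all the $z_\ell$. The weight matrices remain independent. In orthonormal bases beginning with $\hat h_{\ell-1}$ and $\hat z_\ell$,
$$W_\ell=\frac s{\sqrt d}\begin{pmatrix}|g_\ell|&\xi^\top\\0&Z\end{pmatrix},$$
with $\xi$ and $Z$ standard Gaussian. Write $v_\ell=\nu_\ell(\theta_\ell+\kappa_\ell\hat h_\ell)$, where $\nu_\ell>0$ and $\theta_\ell$ is a unit vector orthogonal to $h_\ell$. Write $C_\ell v_\ell=w_1\hat z_\ell+w_\perp$. Inverting the block matrix gives
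$$\nu_{\ell-1}=\frac{\sqrt d\,|w_\perp|}{s|\zeta_\ell|},\qquad\kappa_{\ell-1}=\frac{|\zeta_\ell|w_1/|w_\perp|+\zeta'_\ell}{|g_\ell|}.\tag8$$
Here $\zeta_\ell,\zeta'_\ell$ are standard normal and $\theta_{\ell-1}$ is uniform. These three are independent of one another and of $v_\ell,\dots,v_L$.

Since $C_\ell\ge I$,
$$|w_\perp|\ge\mathrm{dist}(v_\ell,\mathbb RC_\ell^{-1}z_\ell)\ge\nu_\ell\sigma_\ell,\tag9$$
where $\sigma_\ell$ is the distance from $\theta_\ell$ to a fixed line in $h_\ell^\perp$. We have $\mathbb E\sigma_\ell^{-1}\le2$, so $\mathbb E[\nu_\ell/\nu_0]\le(2/\sqrt d)^\ell$.

Also $|w_1|\le\|C_\ell\|\nu_\ell(1+|\kappa_\ell|)$. The conditional means $k_\ell$ of $|\kappa_\ell|$ therefore satisfy
$$k_{\ell-1}\le\frac{3e^{4|g_\ell|_\infty}}{|g_\ell|}(1+k_\ell),\qquad k_L=O(d^{-1/2}).$$
The multipliers are independent, with mean $d^{-1/2+o(1)}$. Hence $\mathbb E|\kappa_\ell|\le d^{-1/2+o(1)}$, uniformly in $\ell$ and $L$.

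Let $e$ be a top right singular vector of $A_{i,\ell}$. It is conditionally independent of $v_\ell$. We claim that $\Pr(|\langle e,\theta_\ell+\kappa_\ell\hat h_\ell\rangle|\le\varepsilon)\le C\sqrt d\,\varepsilon$. If $|\langle e,\hat h_\ell\rangle|\le1/\sqrt2$, use the randomness of $\theta_\ell$; otherwise use that of $\zeta'_{\ell+1}$. For $\ell=L$, use the uniformity of $u$.

**Growth.** Fix $d$. The angle between $C_\ell^{-1}z_\ell$ and $h_\ell$ is $O(|z_\ell|^2)$, which decays exponentially by Lemma 2. The variables $\max_\ell|\kappa_\ell|/(\ell+1)^2$ are tight as $L$ varies. So the first inequality in (9) gives $|w_\perp|\ge(1-\ell^{-2})\nu_\ell$ beyond a tight random index. Before that index, use the second inequality in (9).

By (8), $|v_0|\ge c_L\prod_{\ell\le L}\sqrt d/(s|\zeta_\ell|)$, with $1/c_L$ tight. The logarithm of each factor has mean $\mu_d$. The law of large numbers proves the first assertion.

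**Typical estimates.** Rescale all the $v_\ell$ so that $|v_0|=1$. Let $a>0$ be a small absolute constant, chosen last, and put $K=d^{2a}$. Write $X\prec Y$ for $X\le d^{Ca}(\ell+1)^CY$, where $\ell$ is the largest layer index involved.

The estimates above, concentration on the sphere and union bounds show that, with probability $1-o_d(1)$, for all $i<\ell$,
$$\|C_\ell\|\prec1,\quad|v_\ell|\prec(2/\sqrt d)^\ell,\quad|v_\ell|_\infty\prec|v_\ell|/\sqrt d,\quad\|A_{i,\ell}\||v_\ell|\prec\sqrt d\,|v_i|.\tag{10}$$
With the same probability, $|\langle C_1h_1,v_1\rangle|\prec|v_1|$ and $|W_1^{-\top}x|\prec d$. Also $b=\langle x,v_0\rangle$ satisfies $|b|\le|x||\kappa_0|\le2d^a$.

**The curve.** Start from $\Delta_L=rv_L$ with $|r|\le K$, and invert the layers one at a time. As long as $\|C_\ell\||\Delta_\ell|_\infty\le1/4$, the point $h_\ell+\Delta_\ell$ lies in $(-1,1)^d$. Taylor's theorem for artanh then gives
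$$\Delta_{\ell-1}=W_\ell^{-1}C_\ell(\Delta_\ell+\omega_\ell),\qquad|\omega_\ell|\le C\|C_\ell\||\Delta_\ell|_\infty|\Delta_\ell|.$$
Thus $\Delta_i-rv_i=\sum_{\ell>i}A_{i,\ell}\omega_\ell$. Put $e_i=|\Delta_i-rv_i|/|v_i|$. If $e_\ell\le1$ for all $\ell>i$, then (10) verifies the condition for inverting and gives
$$e_i\le d^{Ca}\sum_{\ell>i}(\ell+1)^C(1+\sqrt d\,e_\ell)(2/\sqrt d)^\ell.$$
Downward induction yields $e_i\prec(2/\sqrt d)^i$, and in particular $e_i\le1$, for $i\ge1$. Substituting this back gives $e_1\prec d^{-1}$ and $e_0\prec d^{-1/2}$. The latter is the required bound on $x(r)$.

**The density.** Up to a constant,
$$\log\varrho(T_Lx)=-|x|^2/2-\sum_{\ell=1}^L\sum_j\log(1-h_{\ell j}^2).$$
The contribution of layer $\ell$ changes by $2\langle C_\ell h_\ell,\Delta_\ell\rangle+O(\|C_\ell\|^2|\Delta_\ell|^2)$. By (10), the sum over $\ell\ge2$ is $\prec d^{-1/2}$. The same holds for $\ell=1$, by the bounds on $\langle C_1h_1,v_1\rangle$ and $e_1$. Finally,
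$$|\langle x,\Delta_0-rv_0\rangle|\le|W_1^{-\top}x|\,\|C_1\|\,(e_1|v_1|+|\omega_1|)\prec d\cdot d^{-3/2}.$$
So $|x|^2/2$ changes by $br+r^2/2$, up to an error $\prec d^{-1/2}$. Choosing $a$ small proves the lemma. ∎

We now prove the lower bound. Let $m<N_d$, and choose $t<t'<\mu_d$ with $m<N(t)$. Consider any estimator at depth $L+M$.

Tile $\mathbb R^d$ by cubes of diameter $e^{-tL}$, with an independent uniform shift. By Theorem 1, replacing $T_Lx$ by the center of its cube changes the success probability by $o(1)$ as $L\to\infty$. Make this replacement and condition on everything except $x$. Then $\hat x$ is constant on each cube.

Call $T_Lx$ *typical* if the conclusions of Lemma 7 hold and its window $\{y(r):|r|<K\}$ lies inside its cube. The window has length at most $2Ke^{-t'L}$. So for large $L$, the output is typical with overall probability $1-o_d(1)$.

Fix a chord $I$ of a cube, parallel to $u$, and weight it by $\varrho$. Let $S\subset I$ be the set of typical points at which the estimator succeeds. Within the window of a point of $S$, success confines $r$ to an interval of length $2\epsilon+2d^{-1/4}$. By the density estimate, $S$ occupies at most a fraction $2\epsilon/\sqrt{2\pi}+o_d(1)$ of that window's mass.

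Every compact subset of $S$ is covered by finitely many windows, with no point covered more than twice. Hence $S$ has at most a fraction $4\epsilon/\sqrt{2\pi}+o_d(1)$ of the mass of $I$. Integrating over chords and cubes gives
$$\limsup_{L\to\infty}\ \sup_{\hat x}\ \Pr(|\hat x-x|<\epsilon)\le\frac{4\epsilon}{\sqrt{2\pi}}+o_d(1)<\frac12.$$
Therefore $m_\infty\ge N_d$. ∎

## E Proof of Theorem 3

**(i)** Choose $t\in(\mu_j,\mu_{j+1})$ with $m<N(t)$. Extend the key independently to all integer indices. Oseledets' theorem (see [KS17, Section 3]) gives, almost surely, invariant splittings $\mathbb R^d=S_\ell\oplus E_\ell$ with $\dim E_\ell=d-j$. The projections $\Pi_\ell$ onto $E_\ell$ along $S_\ell$ satisfy, uniformly for $0\le i\le\ell$,
$$\|W_{i,\ell}\Pi_i\|\le e^{-\mu_{j+1}(\ell-i)+o(\ell)},\qquad\|W_{i,\ell}^{-1}(I-\Pi_\ell)\|\le e^{\mu_j(\ell-i)+o(\ell)}.$$
Fix such a key; constants may now depend on it. Take $u$ and $v$ in the complexifications of $S_0$ and $E_0$, of norm at most a small $\rho$. Consider the equations
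$$\Delta_\ell=W_{0,\ell}v+\sum_{1\le i\le\ell}W_{i,\ell}\Pi_i\omega_i-\sum_{i>\ell}W_{\ell,i}^{-1}(I-\Pi_i)\omega_i,$$
$$\omega_i=n_i(T_{i-1}u+\Delta_{i-1})-n_i(T_{i-1}u).$$

Use the norm $\sup_\ell e^{t\ell}|\Delta_\ell|$. Lemma 3 and the Schwarz lemma give $|T_\ell u|=O(\rho e^{-\ell/(6d)})$. On a ball of radius $O(\rho)$, each $\omega_i$ is therefore Lipschitz in $\Delta_{i-1}$ with constant $O(\rho^2e^{-i/(4d)})$. Since $\mu_j<t<\mu_{j+1}$, the right side is a contraction with constant $O(\rho^2)$.

Its fixed point is holomorphic in $(u,v)$ and real for real data. It satisfies $\Delta_0=v+O(\rho^3)$ and $\Delta_\ell=W_\ell\Delta_{\ell-1}+\omega_\ell$. Thus $\Gamma(u+v)=u+\Delta_0$ is a local analytic diffeomorphism with $D\Gamma(0)=I$. Near $0$,
$$|T_L\Gamma(u+v)-T_Lu|\le e^{-tL}\qquad\text{for all }L.$$

As $\tau\to0$, we can write $x=\Gamma(y)$ with probability tending to one. Moreover $|x-y|/\sqrt\tau\to0$ in probability, and the law of $y/\sqrt\tau$ tends to $N(0,I)$ in total variation.

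By Theorem 1, as $L\to\infty$ we may replace $T_Lx$ by $T_Lu$, where $u=(I-\Pi_0)y$. For Gaussian $y$, the vector $u$ is independent of the orthogonal projection of $y$ onto $E_0$. Among balls of a given radius, the centered one has the greatest Gaussian mass. Averaging over keys therefore gives, for every $\epsilon>0$,
$$\limsup_{\tau\to0}\ \lim_{L\to\infty}\ \sup_{\hat x}\ \Pr(|\hat x-x|<\epsilon\sqrt\tau)\le\Pr(\chi_{d-j}<\epsilon).$$
Integrating the complementary probabilities against $2\epsilon\,d\epsilon$ and applying Fatou's lemma proves (i).

**(ii)** Apply Lemma 4 to $p=y_1,\dots,y_j$, with $\ell_0=0$, $t=\mu_j$ and $\gamma=1/(10d)$. By (b), (c) and oddness, the resulting map into $\mathbb R^j$ satisfies
$$q_L(G_Lx)=M_Lx+O(|x|^3)$$
near $0$, uniformly in large $L$. The first $j$ columns of $M_L$ form the identity, so its pseudoinverse $M_L^+$ has norm at most one.

Take $Q=M_L^+q_L/\sqrt\tau$. Then $Q(G_Lx)$ is an orthogonal projection of rank $j$ applied to $x/\sqrt\tau$, up to an error $O(|x|^3/\sqrt\tau)$.

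Run Algorithm 1 with rounding to $d^{-3}\mathbb Z\cap[-d,d]$ and the identity decoder. By dominated convergence over the key and $x/\sqrt\tau$, this $Q$ has risk at most $d-j+O(d^{-2})$ in the limit $L\to\infty$ followed by $\tau\to0$. Lemma 5 proves (ii). ∎
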